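# Bounding the residual gap from below in transpose-free communication hiding BiCGStab methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The rounding error analysis of pipelined BiCGStab contains products of the coefficients $\beta_i$ that do not occur for classic BiCGStab. This work determines the cost of removing them. It considers all deterministic methods that combine the right-hand side and products with $A$ linearly, obtain their coefficients from overlapped dot-products, reproduce BiCGStab in exact arithmetic, and form each residual without delay. Rounding errors are chosen in the worst case.

Suppose that such a method spends extra products in at most $E$ of $K$ iterations, and put $m=\lceil (K-2)/(E+1)\rceil$. For every $B\ge8$ there is a run with $|\beta_i|\le B$ in which one rounding error of relative size at most $\epsilon$ causes a residual gap of at least $\min\{1,\epsilon(B-6)^{m-1}\}/\mathrm{poly}(K)$ in some iteration. The condition number and the iterates are bounded by $\mathrm{poly}(K)$, independently of $B$.

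The exponent is sharp: one extra product every $m$ iterations gives a gap of order $\epsilon B^{m-1}$, provided that the computed updates stay bounded and $\alpha_i,\beta_i=O(B)$. In this class of methods, a gap bound independent of $\alpha_i$ and $\beta_i$ therefore costs asymptotically three products per iteration. Without extra products, amplification exponential in $K$ occurs even in the absence of near-breakdown.

## 1. Introduction

BiCGStab [19] solves an unsymmetric system $Ax=b$ using short recurrences, two matrix-vector products per iteration and no products with $A^T$. On parallel hardware its dot-products require global reductions, during which the processors are idle. Following the pipelined Conjugate Gradient method (p-CG) [9], the pipelined method p-BiCGStab [6] overlaps each reduction with a product. It still needs only two products per iteration, because the images of the search directions under $A$ are obtained from auxiliary recurrences.

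In finite precision these recurrences enlarge the *residual gap*, the difference between the true and the recursively computed residual. The gap is the standard tool for estimating attainable accuracy [10, 12], and it has been analyzed for p-CG in [2, 7]. Cools [4] derived the error propagation matrices of p-BiCGStab. Their entries contain products $\beta_{k+1}\cdots\beta_i$, which become very large in his experiments. He controls them by residual replacement [18, 20], at a cost of four products with $A$ per replacement. Other remedies include accurate dot-products [13] and, for CG, rearranged recurrences [5] or a recomputed auxiliary vector [3]. The reordered method discussed in [14] hides the reductions behind the preconditioner instead.

Each of these works studies particular recurrences. They leave open whether the products of the $\beta_i$ are a defect of p-BiCGStab or a consequence of hiding communication. Known lower bounds on the number of matrix-vector products [8, 17] assume exact arithmetic and do not address this question.

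The current work answers it for a class of deterministic, transpose-free methods that reproduce the BiCGStab iterates and form their residuals without delay. The class allows unlimited storage, arbitrary shifts and adaptive replacement strategies. With $2+R$ products per iteration, $0<R\le1$, the best possible worst-case gap in a long run has order

$$\epsilon\,B^{\lceil 1/R\rceil-1},$$

where $B$ is a large bound on the coefficients. This holds up to factors polynomial in the number of iterations and the size of the updates, and until the gap reaches order one. A weaker bound is proved for methods that delay their residuals. The results concern the largest gap during a run, which is the perturbation that a replacement would inject. They do not exclude recovery by a later restart.

Several ideas are borrowed. The matrices are built from a prescribed run, as in [11], and are chosen against the method by a resisting oracle [17]. The growth mechanism resembles the uncertainty threshold principle of control theory [1]. Trade-offs between operation counts and stability go back to Miller [15].

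Section 2 introduces the framework. Section 3 constructs the test problems and proves the lower bound. Section 4 gives a matching algorithm and the consequences for residual replacement, and Section 5 concludes.

## 2. Finite precision framework for classic and pipelined BiCGStab

All data are real, norms are Euclidean, $x_0=0$ and $\|b\|=1$. No preconditioner is used, so the lower bounds apply to preconditioned methods through the choice $M=I$. Bars denote computed quantities.

A product $Av$ is computed with an error of norm at most $\epsilon\|A\|\|v\|$. A vector update has an error of at most $\epsilon$ times the sum of the norms of its terms, with brackets expanded. This is the model of [4], with constants and the sparsity factor absorbed into $\epsilon$. A *run* is an execution with any errors that obey these bounds.

### 2.1. The residual gap in classic BiCGStab

Starting from $r_0=p_0=b$, and with $\rho_i=(b,r_i)$, classic BiCGStab computes

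$$
\begin{aligned}
s_i&=Ap_i, & \alpha_i&=\rho_i/(b,s_i), & q_i&=r_i-\alpha_is_i,\\
y_i&=Aq_i, & \omega_i&=(q_i,y_i)/(y_i,y_i), & r_{i+1}&=q_i-\omega_iy_i,\\
x_{i+1}&=x_i+\alpha_ip_i+\omega_iq_i, & \beta_{i+1}&=\frac{\alpha_i\rho_{i+1}}{\omega_i\rho_i}, & p_{i+1}&=r_{i+1}+\beta_{i+1}(p_i-\omega_is_i).
\end{aligned}\tag{1}
$$

A run has *size* $\Theta\ge1$ if $\|A\|$, all $|\bar\omega_i|$ and the norms of all terms in its vector updates are at most $\Theta$. Define

$$\Delta^r_i=b-A\bar x_i-\bar r_i,\qquad \Delta^s_i=A\bar p_i-\bar s_i,\qquad \Delta^y_i=A\bar q_i-\bar y_i.$$

Substituting the updates for $x$, $q$ and $r$ gives

$$\Delta^r_{i+1}=\Delta^r_i-\bar\alpha_i\Delta^s_i-\bar\omega_i\Delta^y_i+O(\Theta^2\epsilon).\tag{2}$$

All constants in $O(\cdot)$ are absolute. In (1) the vectors $s_i$ and $y_i$ are explicit products, so the two middle terms are also $O(\Theta^2\epsilon)$. This yields the familiar estimate [4, 10]

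$$\|\Delta^r_i\|=O(K\Theta^2\epsilon),\qquad i\le K,\tag{3}$$

whatever the values of $\bar\alpha_i$ and $\bar\beta_i$.

### 2.2. A general model for communication hiding reformulations

Put $h_0=b$. In *round* $t=1,2,\dots$ a method forms a vector

$$v_t\in\operatorname{span}\{h_0,\dots,h_{t-1}\}$$

and computes $h_t=\mathrm{fl}(Av_t)$. The coefficients of $v_t$ are arbitrary deterministic functions of the dot-products among $h_0,\dots,h_{t-2}$. The vector $h_{t-1}$ is excluded because any reduction that involves it is still in progress during round $t$. Waiting for a reduction is represented by a round with $v_t=0$.

In exact arithmetic the chosen coefficients define a polynomial $\varphi_t$ with $v_t=\varphi_t(A)b$. A round is *advancing* if $\varphi_t\neq0$ and its degree exceeds all earlier degrees. Otherwise it is *extra*. The advancing rounds have degrees $0,1,2,\dots$, and $T(n)$ denotes the one of degree $n$. An extra round between $T(2i-1)$ and $T(2i+1)$ is *charged to iteration $i$*.

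**Definition.** Such a method is a *pipelined BiCGStab method with lag $d\ge0$* if the following hold for each $i$.

1. It outputs a pair $(\bar x_i,\bar r_i)$ of linear combinations of $h_0,\dots,h_T$. The decision to stop at $T$ and the coefficients depend only on the dot-products among these vectors.
2. In exact arithmetic, if (1) does not break down, this pair equals $(x_i,r_i)$ and uses no round after $T(2i-1+2d)$.

Since $r_i$ has degree $2i$, lag zero means that it is formed from the earliest products that determine it. The p-BiCGStab method has lag zero and no extra rounds. With the replacement strategies of [4] it has lag zero if one outputs the residual before it is overwritten, and lag one otherwise.

## 3. A lower bound on the residual gap in pipelined BiCGStab methods

Throughout, $U\lesssim V$ means $U\le K^CV$ for an absolute constant $C$, where $K\ge3$ is the number of iterations.

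### 3.1. Test problems with prescribed BiCGStab coefficients

The recurrences (1) imply $(b,p_i)=\beta_1\cdots\beta_i$. A large product of consecutive coefficients is thus compatible with bounded vectors only if $(b,p_i)$ has first become small. The test problems make it small during $J$ iterations and then let it grow.

Fix integers $K>J\ge2$ and a real number $B\ge8$. Let $e_0=b,e_1,\dots,e_{2K}$ be the unit vectors of $\mathbb R^{2K+1}$, and put

$$\delta=\frac1{20K},\qquad \tau=\frac\delta B,\qquad \eta=\delta^2\min\{1,\,4^{J-1}B^{J-K}\},\qquad \zeta=\delta+\frac{\eta+2\eta^2}{\delta},$$

$$c'=\Big(5+\frac{B-6}{K}\Big)\tau,\qquad c''=(B-1)\tau.$$

Then $\zeta\le3\delta$ and $\max\{5\tau,\delta/K\}\le c'<c''<\delta$. The two phases are specified as follows.

- For $1\le i<J$, let $\tau_i=\delta$ and $c_i=-3\delta/4$.
- For $i\ge J$, let $\tau_i=\tau$. The numbers $c_J,\dots,c_{K-1}\in\{\pm c',\pm c''\}$ are free choices.

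Set $\alpha_0=\omega_0=\rho_0=1$, $\rho_1=\beta_1=\eta$, $\alpha_1=1/(\delta+\eta\zeta)$, and $\alpha_i=1/\tau_i$ for $i\ge2$. For $1\le i<K$, let $g_i$ be the larger root of

$$g=(1+\rho_i^2)g^2+c_i^2+\tau_{i+1}^2,\tag{4}$$

and define

$$a_i=c_i+g_i\tau_i,\qquad \omega_i=g_i/a_i,\qquad \beta_{i+1}=-\alpha_ia_i,\qquad \rho_{i+1}=-g_i\rho_i.$$

Inductively $|\rho_i|\le\eta$, and comparing the two sides of (4) at $g=1-4\delta^2$ and at $g=1$ shows that $1-4\delta^2<g_i<1$. Moreover $1-g_i\ge c_i^2$, and $g_i$ is a decreasing function of $c_i^2$. It follows that, for $1\le i<K$,

$$\frac{\eta}{2}\le|\rho_i|\le\eta,\qquad \frac{\delta}{2K}\le|a_i|\le\delta,\qquad 1\le|\omega_i|\le\frac{2K}\delta,\tag{5}$$

$$|\beta_{i+1}|\le\tfrac14\quad(i<J),\qquad 4\le|\beta_{i+1}|\le B\quad(i\ge J).\tag{6}$$

For $i\ge J$, the sign of $\omega_i$ is that of $c_i$.

Now prescribe the vectors. Let $r_0=p_0=b$, $q_0=e_1+\zeta e_2$, $o_1=-\eta e_1$, and for $i\ge1$ let

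$$
\begin{aligned}
o_{i+1}&=c_ie_{2i}+g_ie_{2i+1}, & q_i&=o_i+e_{2i+1} &&(i<K),\\
r_i&=\rho_ib+o_i+\tau_ie_{2i}, & p_i&=\beta_1\cdots\beta_i\,b+e_{2i}/\alpha_i &&(i\le K).
\end{aligned}
$$

Write $P_i=\alpha_ip_i$. By (6) and the choice of $\eta$,

$$P_i=e_{2i}+\pi_ib\quad\text{with }|\pi_i|\le\delta,\qquad 1\le i<K.\tag{7}$$

The vectors $P_0,q_0,\dots,P_{K-1},q_{K-1}$ form a basis of $H=\operatorname{span}\{e_0,\dots,e_{2K-1}\}$. Define $A$ on $H$ by

$$AP_i=r_i-q_i,\qquad Aq_i=(q_i-r_{i+1})/\omega_i,\qquad 0\le i<K,\tag{8}$$

and let $Ae_{2K}$ be a unit vector orthogonal to $AH$. The free choices give a family $\mathcal F(K,J,B)$ of $4^{K-J}$ matrices.

**Lemma 1.** *On $Ax=b$, the first $K$ iterations of (1) produce the prescribed vectors and coefficients. They satisfy $\delta\le\|r_i\|\le1\le\|q_i\|\le2$. For $i<K$, the cosines of the angles between $b$ and $r_i$ and between $b$ and $Ap_i$ have modulus $\gtrsim\eta$. The cosine between $q_i$ and $Aq_i$ has modulus $\gtrsim1$.*

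*Proof.* The updates for $q_i$ and $r_{i+1}$ hold by (8). Since $(b,q_i)=0$, we have $(b,Ap_i)=\rho_i/\alpha_i$, which is the formula for $\alpha_i$. The formula for $\beta_{i+1}$ follows from the definitions.

The formula for $\omega_i$ is equivalent to $(q_i,r_{i+1})=\|r_{i+1}\|^2$. For $i=0$, both sides equal $\delta^2+2\eta^2$. For $i\ge1$, the left side is $g_i$ and the right side is $g_i^2\rho_i^2+c_i^2+g_i^2+\tau_{i+1}^2$, so equality is (4).

For $i=0$ the direction update reads $p_1=r_1+\eta q_0$, which holds. For $i\ge1$ it reads

$$p_{i+1}=r_{i+1}-a_iP_i+g_i(r_i-q_i),\tag{9}$$

where $r_i-q_i=\rho_ib+\tau_ie_{2i}-e_{2i+1}$. The $e_{2i}$ and $e_{2i+1}$ components on the right cancel. What remains is $-a_i\pi_ib+\tau_{i+1}e_{2i+2}=p_{i+1}$.

The norm bounds follow from these computations. The first two cosines are $|\rho_i|/\|r_i\|$ and $|\rho_i|/\|r_i-q_i\|$. The third is $\|q_i-r_{i+1}\|/\|q_i\|$, which is at least $|c_i|/2$ for $i\ge1$ and at least $1/2$ for $i=0$. ∎

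### 3.2. Conditioning of the test problems

We first record a bound for the basis. Let $F$ be a linear map with $\|FP_j\|,\|Fq_j\|\le\Phi$ for all $j\le i$, where $1\le i<K$. By (7), $\|Fe_{2j}\|\le2\Phi$. The definition of $q_j$ gives $\|Fe_1\|\le2\Phi$ and $\|Fe_{2j+1}\|\le2\Phi+\|Fe_{2j-1}\|$. Hence

$$\|F\|\le(2K)^{3/2}\Phi\quad\text{on }\operatorname{span}\{e_0,\dots,e_{2i+1}\}.\tag{10}$$

**Lemma 2.** *Every $A\in\mathcal F(K,J,B)$ satisfies $\|A\|\lesssim1$ and $\|A^{-1}\|\lesssim1$, uniformly in $B$ and $J$.*

*Proof.* By the choice of $Ae_{2K}$, it suffices to bound $A$ above and below on $H$. The upper bound follows from (8) and (10) with $\Phi=3$.

For the lower bound, let $v=\sum_{i<K}(\lambda_iP_i+\mu_i\omega_iq_i)$ and suppose that $y=Av$ has norm at most one. Put $\lambda_K=\mu_K=0$, $\xi_i=\mu_i-\mu_{i-1}$ and $\chi_i=\mu_i-\lambda_i$. Then

$$y=\lambda_0b+\sum_{i=0}^{K-1}\chi_iq_i+\sum_{i=1}^K(\xi_i-\chi_i)r_i.$$

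For $1\le i<K$ this gives

$$
\begin{aligned}
(e_1,y)&=\chi_0-\eta\xi_1,\qquad (e_{2i+1},y)=\chi_i+g_i\xi_{i+1},\\
(e_{2i},y)&=\tau_i(\xi_i-\chi_i)+c_i\xi_{i+1}+[i=1]\,\zeta\chi_0,
\end{aligned}\tag{11}
$$

where $[i=1]$ is one for $i=1$ and zero otherwise. Testing $y$ against $e_{2i}+\tau_ie_{2i+1}-[i=1]\zeta e_1$ yields

$$|\xi_i/\alpha_i+a_i\xi_{i+1}|\le2.$$

By (5) and (6), therefore,

$$|\xi_i|\le\tfrac14|\xi_{i+1}|+2/\delta\quad(i<J),\qquad |\xi_{i+1}|\le\tfrac14|\xi_i|+4K/\delta\quad(i\ge J).$$

Thus $|\xi_i|\le4^{-|i-J|}|\xi_J|+6K/\delta$ for $1\le i\le K$.

The vector $n=b+e_1+\sum_{i=1}^{K-1}\rho_ie_{2i+1}$ has norm at most two. It is orthogonal to every $r_i$ and $q_i$ with $i\ge1$, and $(n,b)=(n,q_0)=1$. Hence $|\mu_0|=|(n,y)|\le2$. Since $\sum_{i=1}^K\xi_i=-\mu_0$, we obtain

$$|\xi_J|\le2+\tfrac23|\xi_J|+6K^2/\delta.$$

So all $\xi_i$ and $\mu_i$ are $\lesssim1$ in modulus. By (11) the same holds for all $\chi_i$ and $\lambda_i$, and (5) gives $\|v\|\lesssim1$. ∎

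For $i\ge1$ we have $\beta_{i+1}p_i=-a_iP_i$. Together with the two lemmas, this shows that the exact run has size $\Theta\lesssim1$, and that $\Theta$ can be chosen so that

$$|\beta_{i+1}|\le B,\qquad |\alpha_i|\le\Theta B,\qquad 0\le i<K.\tag{12}$$

### 3.3. Propagation of a local rounding error over one iteration

Let $\Pi_n$ be the space of polynomials in $X$ of degree at most $n$. The BiCGStab vectors $p_i$ and $q_i$ are given by polynomials of degrees exactly $2i$ and $2i+1$. Thus $\varphi\mapsto\varphi(A)b$ identifies $\Pi_n$ with $\operatorname{span}\{e_0,\dots,e_n\}$ for $2\le n\le2K$. We use the same symbol for a vector and its polynomial.

Fix $J\le i<K$ and the choices $c_J,\dots,c_{i-1}$. Then $P_0,q_0,\dots,P_i,q_i$ are fixed, both as vectors and as polynomials. The identification on $\Pi_{2i+1}$ is therefore independent of $c_i,\dots,c_{K-1}$.

**Lemma 3.** *In exact arithmetic, the index $T(2i+1)$ and the polynomials $\varphi_t$ with $t\le T(2i+1)+1$ do not depend on $c_i,\dots,c_{K-1}$.*

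*Proof.* Round $T(2i+1)$ exists because the method must output $r_K$. Proceed by induction on $t$. If $t\le T(2i+1)+1$, then $h_0,\dots,h_{t-2}$ have degree at most $2i+1$. These vectors are independent of the remaining choices, and hence so are the coefficients used in round $t$. ∎

A method without extra rounds must therefore commit to its polynomial of degree $2i+2$ before it learns $c_i$. The next lemma shows that every commitment can be exploited. The functional $f$ will describe how strongly a vector depends on one earlier product. Put

$$G=(B-6)(1-1/K),\qquad\text{so that}\quad c''-c'=G\tau.$$

**Lemma 4.** *Let $J\le i\le K-2$, fix $c_J,\dots,c_{i-1}$, and let $f$ be any linear functional on $\Pi_{2i+2}$.*

*(a) Some choice of $c_i$ gives $|f(P_{i+1})|\ge G\,|f(P_i)|$.*

*(b) If $f$ vanishes on $\Pi_{2i}$, some choice gives $|f(P_{i+1})|\ge\delta G\,|f(q_i)|$.*

*Proof.* As a polynomial identity, (9) is

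$$p_{i+1}=q_i-\omega_iXq_i-a_iP_i+g_iXP_i.\tag{13}$$

Only the scalars $\omega_i$, $a_i$ and $g_i$ depend on $c_i$. Also $P_{i+1}=p_{i+1}/\tau$. Let $Y=f(Xq_i)$, and let $L$ be the maximum of $|f(p_{i+1})|$ over the four choices.

(a) The choices $c_i=\pm c$ have the same value $g=g(c)$. Subtracting the two instances of (13) gives

$$p_{i+1}^{-}-p_{i+1}^{+}=2c\,\big(P_i+k(c)Xq_i\big),\qquad k(c)=\frac{g(c)}{c^2-g(c)^2\tau^2}>0.$$

Hence $|f(P_i)+k(c)Y|\le L/c$ for $c=c'$ and for $c=c''$. Since $g(c'')\le g(c')$, the ratio $\varkappa=k(c'')/k(c')$ satisfies

$$\varkappa\le\frac{c'^2-g(c'')^2\tau^2}{c''^2-g(c'')^2\tau^2}\le\frac{c'^2}{c''^2}.$$

Eliminating $Y$ gives $(1-\varkappa)|f(P_i)|\le L/c''+\varkappa L/c'$. Consequently

$$\frac{c''^2-c'^2}{c''^2}\,|f(P_i)|\le\frac{c''+c'}{c''^2}\,L,$$

that is, $L\ge G\tau|f(P_i)|$.

(b) Here $f(P_i)=f(r_i)=0$ and $XP_i=r_i-q_i$. So (13) gives $f(p_{i+1})=(1-g_i)f(q_i)-\omega_iY$. The choices $\pm c''$ have the same $g_i$ and give $\omega_i$ opposite signs. Therefore $L\ge c''^2|f(q_i)|$. Finally, $c''^2/\tau=\delta(B-1)^2/B\ge\delta G$. ∎

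### 3.4. The gap between the true and the computed residual

**Theorem 5.** *Let $K>J\ge2$ and $B\ge8$. Consider a pipelined BiCGStab method that, in exact arithmetic on each system in $\mathcal F(K,J,B)$, charges extra rounds to at most $E$ of the iterations $J+1,\dots,K-1$. Put*

$$m=\Big\lceil\frac{K-J}{E+1}\Big\rceil.$$

*(a) Suppose that the lag is zero, and let $\epsilon>0$. There are a matrix $A\in\mathcal F(K,J,B)$, a matrix $\tilde A$ with $\|\tilde A-A\|\le1/(2\|A^{-1}\|)$, an index $l\le K$ and a run on $\tilde Ax=b$ such that*

$$\|b-\tilde A\bar x_l-\bar r_l\|\gtrsim\min\{1,\ \epsilon(B-6)^{m-1}\}.$$

*The run has a single rounding error, which multiplies one product by a factor in $[1-\epsilon,1]$. All data used to form $(\bar x_l,\bar r_l)$ coincide with those of the exact run on $Ax=b$.*

*(b) Suppose that the lag is $d\le m-1$. The same statement holds with the lower bound $\epsilon(B-6)^{m-1-d}$, for all $\epsilon$ below a threshold that depends on the method and on $K,J,B$.*

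By Lemma 2, $\|\tilde A\|$ and $\|\tilde A^{-1}\|$ are $\lesssim1$. The BiCGStab quantities seen by the method have size $\Theta\lesssim1$ and satisfy (12).

*Proof.* **Step 1: choosing the matrix.** Call $k\in\{J,\dots,K-1\}$ a *start* if $k=J$ or an extra round is charged to iteration $k$. By Lemma 3, this property depends only on $c_J,\dots,c_{k-1}$. We make the choices in order while following the exact run.

At each start $k$, define a new functional $f$ on $\Pi_{2k+1}$ by

$$f|_{\Pi_{2k}}=0,\qquad f(q_k)=1.$$

Suppose that the current functional is defined on $\Pi_{2i+1}$ and that $c_i$ is the next choice.

- If $i=K-1$, or if round $T(2i+1)+1$ is extra, choose $c_i$ arbitrarily. In the latter case, for $i<K-1$, iteration $i+1$ is a start.
- Otherwise that round has degree $2i+2$, and its polynomial is independent of $c_i$ by Lemma 3. Extend $f$ to $\Pi_{2i+2}$ by making it zero on this polynomial. Choose $c_i$ by Lemma 4(b) if $i=k$, and by Lemma 4(a) if $i>k$. If $i+1$ is not a start, extend $f$ to $\Pi_{2i+3}$ by making it zero on $\varphi_{T(2i+3)}$.

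The starts divide $J,\dots,K-1$ into at most $E+1$ blocks. One of them contains $m$ iterations $k,\dots,k+m-1$. Its functional satisfies

$$f(\varphi_t)=0\qquad\text{for all }t\le T(2k+2m-1),\ t\ne T(2k+1).\tag{14}$$

With $\Phi_j=\max\{|f(P_j)|,|f(q_j)|\}$, it also satisfies

$$\Phi_{k+j}\ge\delta G^j\ge\tfrac{\delta}{3}(B-6)^j,\qquad 0\le j<m,\tag{15}$$

because $(1-1/K)^{K-1}\ge1/3$.

**Step 2: passing to an iterate.** For (a), let $i$ maximize $\Phi_i$ over $k\le i<k+m$. Change the sign of $c_i$, if necessary, so that

$$\omega_if(q_i)f(P_i)\ge0.\tag{16}$$

By Lemma 3, this changes neither the polynomials of the rounds up to $T(2i+1)$ nor the values $\Phi_j$ for $j\le i$. Let $A$ be the resulting matrix. Since $x_{i+1}-x_i=P_i+\omega_iq_i$ and $|\omega_i|\ge1$, one of the indices $l\in\{i,i+1\}$ satisfies

$$|f(x_l)|\ge\Phi_i/2.$$

Restrict $f$ to $\Pi_{2i+1}$ and represent it by a vector $f\in\operatorname{span}\{e_0,\dots,e_{2i+1}\}$. By (10) and the maximality of $\Phi_i$, we have $\|f\|\le(2K)^{3/2}\Phi_i$.

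**Step 3: introducing the rounding error.** Let $v=v_{T(2k+1)}$. This vector has degree $2k+1$, so $(f,v)=(e_{2k+1},v)\neq0$. Thus

$$\nu:=\frac{\|Av\|}{|(f,v)|}\ge\frac1{\|A^{-1}\|}.$$

Define

$$\tilde A=A+\theta\,\frac{(Av)f^T}{(f,v)},\qquad \theta=\min\Big\{\epsilon,\ \frac1{2\nu\|f\|\|A^{-1}\|}\Big\}.$$

Then $\|\tilde A-A\|=\theta\nu\|f\|\le1/(2\|A^{-1}\|)$. We have $\tilde Av=(1+\theta)Av$, and (14) gives $\tilde Av_t=Av_t$ for all other $t\le T(2i+1)$.

Run the method on $\tilde A$. Let the product in round $T(2k+1)$ be returned as $\tilde Av/(1+\theta)$, and let all other operations be exact. By induction on the rounds, $h_0,\dots,h_{T(2i+1)}$ are the same as in the exact run on $A$. The method therefore outputs the same pair $(x_l,r_l)$, for which $r_l=b-Ax_l$. Its gap is

$$\|(\tilde A-A)x_l\|=\theta\nu|f(x_l)|\ge\min\Big\{\frac{\epsilon\Phi_i}{2\|A^{-1}\|},\ \frac{\Phi_i}{4\|f\|\|A^{-1}\|}\Big\}.$$

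Lemma 2, the bound on $\|f\|$ and (15) prove (a).

**Step 4: positive lag.** For (b), modify Step 1 as follows. Whenever a block with start $k$ reaches $i=k+m-1-d$, choose $c_i$ to satisfy (16). Make the later choices in that block arbitrarily, and continue to extend $f$ as before.

Some block still has at least $m$ iterations. For this block (14) holds, as does (15) for $j\le m-1-d$. Again $|f(x_l)|\ge\Phi_i/2$ for some $l\in\{i,i+1\}$. The output $(x_l,r_l)$ uses no round after $T(2k+2m-1)$.

Represent $f$ on $\Pi_{2k+2m-1}$ by a vector and repeat Step 3, now up to that round. Neither $\nu$ nor $f$ depends on $\epsilon$. Hence $\theta=\epsilon$ for small $\epsilon$, and the gap is at least $\epsilon\Phi_i/(2\|A^{-1}\|)$. ∎

The runs in the theorem have exact dot-products and vector updates, and every entry of the inexact product has relative error at most $\epsilon$. More accurate dot-products alone cannot improve this worst case.

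Classic BiCGStab has a small gap on the same systems. For a fixed method and fixed $K,J,B$, we have $\tilde A\to A$ as $\epsilon\to0$. If its scalar operations have errors that tend to zero with $\epsilon$, then by continuity and Lemma 1 its runs on $\tilde A$ eventually have size $\lesssim1$. Their gap is then $\lesssim\epsilon$ by (3).

## 4. Attaining the lower bound by replacing one auxiliary vector

### 4.1. A pipelined algorithm with one product per replacement

The following rearrangement is in the spirit of [6] and of Gropp's CG variant described in [9]. The idea of recomputing a single auxiliary vector is taken from [3]. The point here is that its error bound meets Theorem 5. In exact arithmetic $s_i=Ap_i$, $w_i=Ar_i$ and $y_i=Aq_i$, so the algorithm reproduces (1).

**Algorithm 1: pipelined BiCGStab with replacement period $m$.** Set $x_0=0$, $r_0=p_0=b$ and $s_0=w_0=Ab$. For $i=0,1,\dots$:

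1. Reduce $(b,r_i)$ and $(b,s_i)$ while computing $z_i=As_i$.
2. Set $\alpha_i=(b,r_i)/(b,s_i)$, $q_i=r_i-\alpha_is_i$ and $y_i=w_i-\alpha_iz_i$.
3. Reduce $(q_i,y_i)$, $(y_i,y_i)$, $(b,q_i)$ and $(b,y_i)$ while computing $u_i=Ay_i$.
4. Set $\omega_i=(q_i,y_i)/(y_i,y_i)$ and $\beta_{i+1}=(\alpha_i/\omega_i)\big((b,q_i)-\omega_i(b,y_i)\big)/(b,r_i)$.
5. Update $x_{i+1}$, $r_{i+1}$ and $p_{i+1}$ as in (1), and set $w_{i+1}=y_i-\omega_iu_i$.
6. If $m$ divides $i+1$, compute $s_{i+1}=Ap_{i+1}$. Otherwise set $s_{i+1}=w_{i+1}+\beta_{i+1}(s_i-\omega_iz_i)$.

This method has lag zero. One extra round is charged to each of the iterations $m,2m,\dots$.

**Theorem 6.** *Let $B\ge2$. Suppose that $K$ iterations of Algorithm 1 form a run of size $\Theta$ whose computed coefficients satisfy (12). Then*

$$\|\Delta^r_i\|=O\big(K^2\Theta^3B^{m-1}\epsilon\big),\qquad i\le K.$$

*For $m=1$, assumption (12) is not needed.*

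*Proof.* Let $\Delta^w_i=A\bar r_i-\bar w_i$. The error in $z_i$ enters the updates multiplied by $\bar\alpha_i$ or $\bar\beta_{i+1}\bar\omega_i$, and the error in $u_i$ is multiplied by $\bar\omega_i$. These contributions are $O(\Theta^2\epsilon)$, because $\bar\alpha_i\bar s_i$, $\bar\beta_{i+1}\bar\omega_i\bar s_i$ and $\bar\omega_i\bar y_i$ are terms of updates. Thus

$$\Delta^y_i=\Delta^w_i+O(\Theta^2\epsilon),\qquad \Delta^w_{i+1}=\Delta^y_i+O(\Theta^2\epsilon),$$

and both gaps are $O(K\Theta^2\epsilon)$. If $m$ does not divide $i+1$, then

$$\Delta^s_{i+1}=\bar\beta_{i+1}\Delta^s_i+\Delta^w_{i+1}+O(\Theta^2\epsilon).$$

If $m$ divides $k$, then $\|\Delta^s_k\|\le\epsilon\|A\|\|\bar p_k\|$. Both $\bar\alpha_k\bar p_k$ and $\bar\beta_{k+1}\bar p_k$ are terms of updates, so $\bar\alpha_k\Delta^s_k$ and $\bar\beta_{k+1}\Delta^s_k$ are $O(\Theta^2\epsilon)$. Summing a geometric series gives

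$$\|\Delta^s_{k+j}\|=O(K\Theta^2B^{j-1}\epsilon),\qquad 1\le j<m.$$

Hence $\|\bar\alpha_i\Delta^s_i\|=O(K\Theta^3B^{m-1}\epsilon)$ for every $i<K$, and summing (2) completes the proof. For $m=1$ every index is a multiple of $m$, so (12) is never used. ∎

On $\mathcal F(K,J,B)$, the exact run of Algorithm 1 has size $\lesssim1$, since its additional terms are images under $A$ of bounded vectors. Theorems 5 and 6 thus concern the same regime.

### 4.2. The optimal trade-off between products and the residual gap

**Corollary 7.** *Let $0<R\le1$ and $m=\lceil1/R\rceil$. Algorithm 1 with period $m$ forms $(x_K,r_K)$ from at most $(2+R)K$ rounds and satisfies Theorem 6.*

*Conversely, let $K$ be sufficiently large in terms of $R$, and let $B\ge12m$. Every pipelined BiCGStab method with lag zero that forms $(x_K,r_K)$ from at most $(2+R)K$ rounds in exact arithmetic has a run as in Theorem 5 with gap*

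$$\gtrsim\min\{1,\ \epsilon B^{m-1}\}.$$

*Proof.* Algorithm 1 uses $2K+\lfloor(K-1)/m\rfloor$ rounds. For the converse, $2K$ rounds must be advancing, so $E\le RK$. Since $(m-1)R<1$, we have $K-2>(m-1)(RK+1)$ for large $K$. Apply Theorem 5(a) with $J=2$, and use $(1-6/B)^{m-1}\ge1/2$. ∎

For $R<1$, take $B=\max\{12m,1/\epsilon\}$. The gap is then bounded below by a positive constant that depends only on $R$, however small $\epsilon$ is. At lag zero, a bound such as (3), free of $\alpha_i$ and $\beta_i$, therefore requires asymptotically three rounds per iteration. Algorithm 1 with $m=1$ attains such a bound.

For methods without extra rounds, Theorem 5(a) with $K=4$ and $J=2$ already gives a gap of constant order. The systems then have dimension nine and condition number bounded by an absolute constant.

### 4.3. Residual replacement in the absence of near-breakdown

For $J=2$ and large $B$, the number $\eta$ is tiny, so the shadow vector $b$ is almost orthogonal to the residuals. A longer first phase removes this feature.

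**Corollary 8.** *Let $K\ge4$, $n=\lfloor(K-1)/3\rfloor$, $J=K-n$ and $B=16$. On $\mathcal F(K,J,B)$, all three cosines in Lemma 1 have modulus $\gtrsim1$, and all BiCGStab coefficients have modulus $\lesssim1$. Consider a pipelined BiCGStab method with lag zero.*

*(a) If it has no extra rounds, one of the runs in Theorem 5 has gap $\gtrsim\min\{1,10^{K/3}\epsilon\}$.*

*(b) There is an absolute constant $c>0$ with the following property. If $K\le\epsilon^{-c}$ and the gap stays below $\sqrt\epsilon$ in all runs of the kind described in Theorem 5, then on some system of the family the method has extra rounds in at least*

$$\frac{n}{1+\log_{10}(1/\epsilon)}-1$$

*iterations.*

*Proof.* Here $4^{J-1}\ge16^{K-J}$, so $\eta=\delta^2$. Lemma 1, (5) and (12) give the first statement, and Theorem 5(a) with $E=0$ gives (a).

For (b), let $E$ be the largest number of such iterations over the family. Choose $c$ so that the factor $K^C$ in Theorem 5 is at most $\epsilon^{-1/4}$. Then $\min\{1,\epsilon10^{m-1}\}\le\epsilon^{1/4}<1$. Hence $n/(E+1)\le m\le1+\log_{10}(1/\epsilon)$. ∎

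The automated strategy of [4] aims to keep the gap below $\sqrt\epsilon\,\|\bar r_i\|$, and here $\|\bar r_i\|\le1$. It needs few replacements in the experiments of [4]. In the range of part (b), however, any strategy that achieves this aim needs $\Omega(K/\log(1/\epsilon))-1$ of them in the worst case.

For periodic strategies, the sharp exponent also survives without near-breakdown. Suppose that at most one of any $m$ consecutive iterations has extra rounds, and let $B\ge12m$. Take

$$K-J=2m^2,\qquad J=1+\lceil2m^2\log_4B\rceil.$$

Then $\eta=\delta^2$ and $E\le2m$. At lag zero, Theorem 5 gives the gap $\min\{1,\epsilon B^{m-1}\}$ up to a factor polynomial in $m\log B$.

### 4.4. Comparison to the pipelined Conjugate Gradient method

For exact CG on a positive definite matrix, the decrease of the energy norm of the error gives

$$\beta_{k+1}\cdots\beta_i=\frac{\|r_i\|^2}{\|r_k\|^2}\le\kappa(A).$$

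For BiCGStab the same product equals $(b,p_i)/(b,p_k)$. The test problems show that neither the condition number nor the residual norms control this ratio. On unsymmetric systems, this gives a precise sense in which pipelined BiCGStab is more sensitive than p-CG, as anticipated in [4].

## 5. Conclusions

Within the model of Section 2.2, the products of the $\beta_i$ in the analysis of p-BiCGStab cannot be removed by rearranging the recurrences. At lag zero, each iteration without an extra product or an exposed reduction can multiply an earlier rounding error by almost the coefficient bound $B$. Periodically recomputing the single vector $Ap_i$ achieves the optimal exponent.

The lower bound does not cover randomized methods, methods that use $A^T$ or the entries of $A$, or methods that alter the BiCGStab iterates. Its rounding error is admissible in the standard model, but is not claimed to arise under a particular IEEE rounding rule. The upper bound is conditional on the size of the computed quantities, as is the classic estimate (3). Matching upper bounds for positive lag and for preconditioned iterations are left open.
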